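# Linear Stochastic Approximation: Which Rate Does a Given Constant Step-Size Achieve?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study averaged linear stochastic approximation with a constant stepsize $\alpha$ and i.i.d., possibly non-symmetric data. Existing finite-time bounds either cover the whole stable range of stepsizes and degrade with the conditioning of the problem, or are of order $d/t$ and need a smaller stepsize. We show that these are the endpoints of a continuous scale of instance-dependent bounds, governed by a log-convex function $K$ on $[0,1]$. For *every* problem class closed under mixtures and isometric embeddings, the scale gives the exact worst-case exponent. The error is at most $(d/t)^\beta$ up to a logarithm, where $\beta$ is the largest $p$ with $\alpha K(p)\le 2$, and no larger exponent is possible, even in dimension $O(\log t)$. We also find the exact dimension-free exponent under polynomial eigenvalue decay. For TD(0) we reduce $K$ to an explicit maximization over two scalars. At the universal stepsize of Lakshminarayanan and Szepesvári, the worst-case exponent of averaged TD(0) is of order $1-\gamma$, where $\gamma$ is the discount factor.

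## 1 Introduction

Least squares regression and linear value estimation (LVE) both ask for the solution $\theta_*$ of a system $\mathbf E[A_t]\theta=\mathbf E[b_t]$ that is seen only through samples $(A_t,b_t)$. A cheap way to estimate it is constant stepsize averaged linear stochastic approximation (CALSA):

$$\theta_t=\theta_{t-1}+\alpha(b_t-A_t\theta_{t-1}),\qquad \hat\theta_t=\frac1{t+1}\sum_{s=0}^t\theta_s. \tag{1}$$

For least squares, Bach and Moulines [1] proved that the prediction error is $O(d/t)$ regardless of conditioning. Lakshminarayanan and Szepesvári [11] asked how much of this survives without symmetry. Their Theorem 1 gives an $O(1/t)$ bound under a mean-square contraction condition on $\alpha$, with a constant that blows up as the problem becomes ill-conditioned.

For TD(0) with features of norm at most one, Kobeissi and Berthier [10] recently removed the dependence on conditioning when $\alpha<2(1-\gamma)/(1+\gamma)^2$. The algorithm, however, is stable for all $\alpha<2/(1+\gamma)$. On the rest of this range their leading term is inversely proportional to the smallest eigenvalue of the feature covariance. For $\gamma$ near one this is nearly the entire range, and it includes the stepsize $\alpha=1$ proposed in [11].

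We determine the worst-case exponent throughout the stable range. The results are as follows.

1. **Instance Dependent Bounds** (Section 3): We prove a family of bounds indexed by $p\in[0,1]$ (Theorem 1). The case $p=0$ corresponds to Theorem 1 of [11], and $p=1$ to the results of [1, 10]. The intermediate bounds are new. Some $p>0$ is available whenever the stepsize condition of [11] holds.

2. **Problem Landscape** (Section 4): For any class closed under mixtures and isometric embeddings, the supremum of the available $p$ is the true worst-case exponent (Theorem 2). The proof turns an arbitrary violation of our stepsize condition into a slowly converging instance *of the same class*.

3. **Reinforcement Learning** (Section 5): We compute this exponent for TD(0) at every stable stepsize and every discount factor (Theorem 3). At $\alpha=1$ it lies between $\frac{1-\gamma}{1+\gamma}$ and $8\frac{1-\gamma}{1+\gamma}$.

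Section 6 discusses earlier work. The proofs are in the appendices.

**Notation:** The symbols $\preceq$ and $\prec$ refer to the positive semidefinite order, and $\|x\|_Q^2=x^\top Qx$. Matrix powers are defined spectrally, with $Y^0=I$. Logarithms are natural. We write $\asymp$ for equality up to positive constant factors.

## 2 Problem Setup and Examples

An *instance* $P$ is the distribution of $(A_1,b_1)\in\mathbb R^{d\times d}\times\mathbb R^d$. Put $A=\mathbf E[A_1]$ and $S=(A+A^\top)/2$.

**Assumption 1.** The pairs $(A_t,b_t)$ are i.i.d. with finite second moments, and $S\succ0$.

A matrix whose eigenvalues have positive real parts acquires a positive definite symmetric part after a change of basis [11, Lemma 6]. Theorem 1 therefore applies to that case in the transformed coordinates, as in [11].

The initial point $\theta_0$ is deterministic. Let $e_t=\theta_t-\theta_*$ and $\hat e_t=\hat\theta_t-\theta_*$. The noise at the solution is $\zeta_t=b_t-A_t\theta_*$, with covariance $\Sigma$. Let $\sigma^2$ be the smallest number with $\Sigma\preceq\sigma^2S$; it is finite for every instance. Throughout,

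$$n=t+1,\qquad \lambda=\frac1{\alpha n},\qquad \mu=\lambda_{\min}(S),\qquad d_n=\operatorname{tr}\big(S(S+\lambda I)^{-1}\big)\le d .$$

We measure the error by $\mathbf E\|\hat e_t\|_S^2$.

**Example 1** (Least squares). Here $A_t=x_tx_t^\top$ and $b_t=y_tx_t$. The quantity $\|\hat e_t\|_S^2$ is the excess prediction risk.

**Example 2** (LVE with TD(0)). Fix $\gamma\in(0,1)$. Given features $\phi_t,\phi_t'$ and a reward $r_t$, set $A_t=\phi_t(\phi_t-\gamma\phi_t')^\top$ and $b_t=r_t\phi_t$. We assume

$$\|\phi_t\|,\|\phi'_t\|\le1,\qquad \mathbf E[\phi_t\phi_t^\top]=\mathbf E[\phi_t'\phi_t'^\top]=:H. \tag{2}$$

The equality is the second-order feature stationarity condition of [11], which holds under stationary on-policy sampling. By Cauchy–Schwarz, $(1-\gamma)H\preceq S\preceq(1+\gamma)H$. Our error measure is thus equivalent to the usual value error $\|\hat e_t\|_H^2$.

## 3 Instance Dependent Bounds

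The central quantity of the paper is

$$K_P(p)=\sup_{Y\succ0}\frac{\mathbf E\operatorname{tr}\big(Y^{p}A_1Y^{1-p}A_1^\top\big)}{\operatorname{tr}(SY)},\qquad q_p=\frac{\alpha K_P(p)}2,\qquad p\in[0,1]. \tag{3}$$

Its endpoint values are the smallest constants such that

$$\mathbf E[A_1^\top A_1]\preceq K_P(0)\,S,\qquad \mathbf E[A_1A_1^\top]\preceq K_P(1)\,S .$$

Hence $q_0<1$ says that $2S-\alpha\mathbf E[A_1^\top A_1]\succ0$, which is exactly the condition $\rho_s>0$ of [11]. The condition $q_1<1$ makes the same demand of the transposed matrices. The function $K_P$ is log-convex (Lemma 4), so $q_p\le q_0^{1-p}q_1^p$. In particular, $q_0<1$ implies $q_p<1$ for all small $p>0$.

**Theorem 1.** *Let Assumption 1 hold and let $p\in[0,1]$. If $q_0<1$ and $q_p<1$, then for all $t\ge0$,*

$$\mathbf E\|\hat e_t\|_S^2\le\frac1{1-q_0}\left\{\frac{11\lambda^2\|e_0\|^2}{\mu+\lambda}+\frac{16}{1-q_p}\cdot\frac{V_p}{n}\right\},\qquad V_p=(\sigma^2d_n)^p\left(\frac{\operatorname{tr}\Sigma}{\mu+\lambda}\right)^{1-p}.$$

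Taking $p=0$ and dividing by $\mu$ gives

$$\mathbf E\|\hat e_t\|^2\le\frac{16}{(1-q_0)^2\mu^2}\left\{\frac{\|e_0\|^2}{\alpha^2n^2}+\frac{\operatorname{tr}\Sigma}n\right\}.$$

The constants $\rho_s,\rho_d$ of [11] are at most $2\mu$, so this recovers their Theorem 1 up to a factor $8/(1-q_0)^2$. Taking $p=1$ gives a bound of order $\|e_0\|^2/(\alpha n)+\sigma^2d_n/n$. If the samples $A_t$ are symmetric, then $q_1=q_0$ and this endpoint is always available.

Without symmetry one can have $q_0<1<q_1$. An intermediate $p$ then reduces the dependence of the variance term on conditioning from $\mu^{-1}$ to $\mu^{-(1-p)}$. It also gives a rate that does not involve $\mu$ at all, since

$$\frac{\lambda^2}{\mu+\lambda}\le\frac1{\alpha n},\qquad \frac{V_p}n\le\left(\frac{\sigma^2d_n}{n}\right)^p(\alpha\operatorname{tr}\Sigma)^{1-p}. \tag{4}$$

The next section shows that these fractional powers describe the actual behavior of the algorithm.

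## 4 Problem Landscape

Problem classes are usually specified by conditions that mention neither a basis nor the dimension and that are preserved by mixing. We make this a definition.

**Definition 1.** *Let $\mathcal M$ be a set of laws of square-integrable random square matrices, of arbitrary sizes. It is a* closed family *if:*

1. *it contains the point mass at zero and some law that is not a point mass at zero;*
2. *it is closed under finite mixtures of laws of equal size;*
3. *with the law of $A_1$ it contains that of $UA_1U^\top$, for every possibly rectangular $U$ with $U^\top U=I$;*
4. *its members satisfy $\mathbf E[A_1^\top A_1]\preceq cS$ for a common constant $c>0$.*

*We write $K_{\mathcal M}(p)$ for the supremum of (3) over the nonzero members of $\mathcal M$.*

Members of $\mathcal M$ may have singular $S$. Least squares with $\|x_t\|\le1$ and TD(0) under (2) both define closed families. For $0<\alpha<2/K_{\mathcal M}(0)$, let

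$$\beta=\max\{p\in[0,1]:\ \alpha K_{\mathcal M}(p)\le2\}. \tag{5}$$

The maximum exists by Lemma 4.

Start (1) at $\theta_0=0$. Consider the instances that satisfy Assumption 1, whose matrix law lies in $\mathcal M$, and for which $\operatorname{tr}S\le1$, $\Sigma\preceq S$ and $\|\theta_*\|\le1$. We take the supremum of $\mathbf E\|\hat e_t\|_S^2$ over two subclasses:

- $\varepsilon_t(d)$ is the supremum over instances of dimension at most $d$.
- $\varepsilon'_t(\kappa)$, for $\kappa>1$, is the supremum over instances of any dimension in which the $j$th largest eigenvalue of $S$ is at most $j^{-\kappa}$ for all $j$.

**Theorem 2.** *Let $\mathcal M$ be a closed family and $0<\alpha<2/K_{\mathcal M}(0)$. The constants below may depend on $\mathcal M$ and $\alpha$, but not on $d$ or $t$.*

*(i) There is $C$ such that $\varepsilon_t(d)\le C(d/n)^\beta\log(en/d)$ for all $d\le n$.*

*(ii) For each $p\in(\beta,1)\cup\{1\}$ there is $C_p$ such that*

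$$\varepsilon_t(d)\ge C_p^{-1}(d/n)^p\qquad\text{whenever}\quad C_p\log n\le d\le n/C_p .$$

*(iii) For each $\kappa>1$, $\ \varepsilon_t'(\kappa)=n^{-\beta(1-1/\kappa)+o(1)}$ as $t\to\infty$.*

Thus the exponent of a class is determined by a one-step, second-moment inequality. The proof also shows that the power of $\mu$ in Theorem 1 is the right one. The instance in (ii) has $\mu\asymp1/n$, and at every later horizon $n'$ its error is at least of order $d^p\mu^{-(1-p)}/n'$. Taking $d\asymp\log(1/\mu)$ shows that a class-wide bound of the form $\operatorname{poly}(d)\,\mu^{-s}/t$ requires $s\ge1-\beta$.

The lower bound works as follows. Suppose that a law in $\mathcal M$ and a matrix $Y$ witness $\alpha K_{\mathcal M}(p)>2$. The logarithms of the eigenvalues of $Y$ arrange the coordinates along a line. We mix translates of this arrangement with geometrically decreasing probabilities. Frequently updated coordinates then pass their fluctuations to rarely updated ones, and the violated inequality forces the fluctuations to grow along the way. By time $n$ they have crossed order $\log n$ levels, which makes the total amplification a power of $n$.

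## 5 Exact Exponents in LVE

Let $\mathcal M_\gamma$ be the family of laws of $\phi(\phi-\gamma\phi')^\top$ satisfying (2). Define

$$\eta=\frac{1-\gamma}{1+\gamma},\qquad \alpha_0=\frac{2(1-\gamma)}{(1+\gamma)^2},\qquad\alpha_1=\frac2{1+\gamma},$$

$$f_p(x,y)=\frac{(1-x+xy^p)(1-x+\eta^2xy^{1-p})}{1-x+\eta xy},\qquad 0<x<1,\ y>0 .$$

**Theorem 3.** *Let $\gamma\in(0,1)$ and $0<\alpha<\alpha_1$.*

*(i) For all $p\in[0,1]$, $K_{\mathcal M_\gamma}(p)=(1+\gamma)\sup_{x,y}f_p(x,y)$. In particular $2/K_{\mathcal M_\gamma}(0)=\alpha_1$, $\,2/K_{\mathcal M_\gamma}(1)=\alpha_0$, and*

$$\beta=\max\Big\{p\in[0,1]:\ \sup_{x,y}f_p(x,y)\le\alpha_1/\alpha\Big\}.$$

*(ii) With this $\beta$, all three conclusions of Theorem 2 hold for the worst-case value error $\mathbf E\|\hat e_t\|_H^2$ of averaged TD(0). The worst case is over instances satisfying (2) with $H\succ0$, $|r_t|\le1$, $\|\theta_*\|\le1$ and $\theta_0=0$. Eigenvalue decay is imposed on $H$.*

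*(iii) We have $\beta=1$ if and only if $\alpha\le\alpha_0$. For $\alpha>\alpha_0$,*

$$\frac{\log(\alpha_1/\alpha)}{\log(\alpha_1/\alpha_0)}\le\beta\le\frac{\log(4\alpha_1/\alpha)}{\log(\alpha_1/\alpha_0)}.$$

*(iv) For $\alpha=1$, $\ \eta\le\beta\le8\eta$.*

The definition of $K_{\mathcal M_\gamma}$ involves all dimensions and all feature distributions, including those of non-reversible chains. The proof of (i) shows that two-state reversible chains with two features already give the supremum.

Part (iv) quantifies the cost of the universal stepsize of [11]. For $\gamma=0.99$ the exponent is below $0.041$, although each fixed instance eventually converges at rate $1/t$. For $\gamma>15/17$ the exponent is below $1/2$, which is what a horizon-dependent stepsize of order $t^{-1/2}$ guarantees [3].

## 6 Related Work

**CALSA analysis:** The analysis of averaging goes back to Polyak and Juditsky [15]. After [11], refined mean-square and high-probability bounds were proved by Mou et al. [14], Durmus et al. [6] and Samsonov et al. [16]. For a fixed stepsize, their bounds depend on the contraction rate of the instance. For least squares, conditioning-free and dimension-free rates are due to Bach and Moulines [1] and Dieuleveut and Bach [5].

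**Error bounds for TD:** The closest work is that of Kobeissi and Berthier [10], who identified both $\alpha_0$ and $\alpha_1$. They prove an $O(d/t)$ bound below $\alpha_0$, a bound with leading term of order $d/(\lambda_{\min}(H)\,t)$ below $\alpha_1$, and possible divergence above $\alpha_1$. They also treat a broader class of linear recursions. We do not claim the endpoint rates as new. Our contribution is the range between them and its optimality for every closed family. Berthier et al. [2] study regularized non-parametric TD, and Lee and Orabona [12] study decreasing stepsizes under Markov sampling.

**Techniques:** Separating bias from variance and dominating the iterates by their stationary covariance are standard for least squares [1, 8]. The telescoping identity in Lemma 5 is used in [14, 16]. The numerator of (3) is the Wigner–Yanase–Dyson trace functional studied by Lieb [13]. Equation (5) resembles the moment equation for Kesten's tail index [9], and Appendix B uses the classical device of exponential tilting.

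**Conclusion:** For non-symmetric data, the constant stepsize determines the worst-case exponent of the averaged iterates, and (5) gives that exponent for every closed family. Our upper and lower bounds match in the exponent but not up to constant factors. We have not optimized the dependence of the constants on $\gamma$, and we do not treat Markov data.

## A Proofs for Section 3

The appendices use two published facts about bounded positive semidefinite operators $X,Y$ and $p\in[0,1]$.

- *Löwner–Heinz inequality* [4, Chapter V]: if $X\preceq Y$, then $X^p\preceq Y^p$.
- *Hansen's inequality* [7]: if $\Pi$ is an orthogonal projection, then $\Pi Y^p\Pi\preceq(\Pi Y\Pi)^p$.

### A.1 Properties of $K$

**Lemma 4.** *The functions $K_P$ and $K_{\mathcal M}$ are log-convex and lower semicontinuous on $[0,1]$. Under Assumption 1, for $0<p<1$, $X\succ0$ and $Y\succeq0$,*

$$\mathbf E\operatorname{tr}(X^pA_1Y^{1-p}A_1^\top)\le2K_P(p)\,(\operatorname{tr}SX)^p(\operatorname{tr}SY)^{1-p}. \tag{6}$$

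*Proof.* In an eigenbasis of $Y$, the numerator of (3) is $\sum_{a,b}y_a^py_b^{1-p}\,\mathbf E[(A_1)_{ab}^2]$. This is continuous in $p$, and log-convex by Hölder's inequality. Taking suprema proves the first claim.

For (6), we may assume $Y\ne0$ and, by homogeneity, $\operatorname{tr}SX=\operatorname{tr}SY=1$. By Löwner–Heinz, replacing both $X$ and $Y$ with $X+Y$ can only increase the left side. The result is at most $K_P(p)\operatorname{tr}(S(X+Y))=2K_P(p)$. $\square$

### A.2 Bias and variance

Assume $q_0<1$. Let $M_t=A_t-A$ and $T=I-\alpha A$. For every vector $v$,

$$\|Tv\|^2\le\mathbf E\|(I-\alpha A_1)v\|^2\le\|v\|^2-2\alpha(1-q_0)\|v\|_S^2. \tag{7}$$

Decompose $e_t=x_t+z_t$, where

$$x_t=(I-\alpha A_t)x_{t-1},\quad x_0=e_0;\qquad z_t=(I-\alpha A_t)z_{t-1}+\alpha\zeta_t,\quad z_0=0.$$

Hats denote averages over times $0,\dots,t$.

**Lemma 5.** $\displaystyle\mathbf E\|\hat x_t\|_S^2\le\frac{11\lambda^2\|e_0\|^2}{2(1-q_0)(\mu+\lambda)}$.

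*Proof.* By (7), $\mathbf E\|x_s\|^2\le\|e_0\|^2$ and $\sum_{s\ge0}\mathbf E\|x_s\|_S^2\le\|e_0\|^2/(2\alpha(1-q_0))$. Convexity gives

$$\lambda\,\mathbf E\|\hat x_t\|_S^2\le\frac{\lambda^2\|e_0\|^2}{2(1-q_0)}. \tag{8}$$

Summing the recursion gives $\alpha nA\hat x_t=x_0-x_n-\alpha\sum_{s=1}^nM_sx_{s-1}$. The last term is a martingale, with second moment at most

$$\alpha^2K_P(0)\sum_{s\ge0}\mathbf E\|x_s\|_S^2\le\frac{q_0}{1-q_0}\|e_0\|^2.$$

By the Minkowski and Cauchy–Schwarz inequalities,

$$\mathbf E\|A\hat x_t\|^2\le\lambda^2\|e_0\|^2\Big(2+\sqrt{\tfrac{q_0}{1-q_0}}\Big)^2\le\frac{5\lambda^2\|e_0\|^2}{1-q_0}.$$

Also $\|v\|_S^2=v^\top Av\le\mu^{-1/2}\|v\|_S\|Av\|$, so $\mu\|v\|_S^2\le\|Av\|^2$. Adding the resulting bound on $\mu\,\mathbf E\|\hat x_t\|_S^2$ to (8) proves the lemma. $\square$

The vector $z_{t-1}$ is centered and independent of $(A_t,b_t)$. Hence $\Gamma_t=\mathbf E[z_tz_t^\top]$ satisfies

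$$\Gamma_t=\mathcal L(\Gamma_{t-1})+\alpha^2\Sigma,\qquad\mathcal L(X)=\mathbf E[(I-\alpha A_1)X(I-\alpha A_1)^\top].$$

The map $\mathcal L$ preserves the positive semidefinite cone, and by (7) it contracts the trace on that cone by a factor smaller than one. So $\Gamma_t$ increases to a limit $\Gamma$, which satisfies

$$A\Gamma+\Gamma A^\top=\alpha\Xi,\qquad\Xi:=\Sigma+\mathbf E[A_1\Gamma A_1^\top]. \tag{9}$$

Write $W=(S+\lambda I)^{-1}$.

**Lemma 6.** $\displaystyle\mathbf E\|\hat z_t\|_S^2\le\frac{4\operatorname{tr}(W\Xi)}{(1-q_0)n}$.

*Proof.* We have $z_s=Tz_{s-1}+\alpha\xi_s$, where the $\xi_s=\zeta_s-M_sz_{s-1}$ are martingale differences with covariance $\Sigma+\mathbf E[M_1\Gamma_{s-1}M_1^\top]\preceq\Xi$. Let $G_k=\alpha\sum_{j=0}^{k-1}T^j$. Then $n\hat z_t=\sum_{s=1}^{n-1}G_{n-s}\xi_s$, and so

$$n^2\,\mathbf E\|\hat z_t\|_S^2\le\operatorname{tr}\Big(\Xi\sum_{k<n}G_k^\top SG_k\Big). \tag{10}$$

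Fix $v$ and put $y_k=G_kv$, so that $y_0=0$ and $Ty_{k-1}=y_k-\alpha v$. By (7),

$$2\alpha(1-q_0)\|y_{k-1}\|_S^2\le\|y_{k-1}\|^2-\|y_k\|^2+2\alpha\, v^\top y_k .$$

Multiply by $\rho^{k-1}$, where $\rho=n/(n+1)$, and sum over $k\ge1$. The differences of squared norms contribute a nonpositive amount. Since $I-\rho T=\rho\alpha(A+\lambda I)$,

$$(1-q_0)\sum_{k\ge0}\rho^k\|y_k\|_S^2\le\frac{\alpha\,v^\top(I-\rho T)^{-1}v}{1-\rho}=\frac{v^\top(A+\lambda I)^{-1}v}{\rho(1-\rho)}.$$

For $w=(A+\lambda I)^{-1}v$ we have $\|w\|_{S+\lambda I}^2=v^\top w\le\|v\|_W\|w\|_{S+\lambda I}$, and hence $v^\top w\le\|v\|_W^2$. Moreover, $\rho^k\ge\rho^{n-1}$ for $k<n$, and $\rho^{-n}/(1-\rho)=n(1+1/n)^{n+1}\le4n$. It follows that

$$\sum_{k<n}G_k^\top SG_k\preceq\frac{4n}{1-q_0}W.$$

Substituting into (10) finishes the proof. $\square$

### A.3 The stationary covariance

**Lemma 7.** *If $q_p<1$, then $\operatorname{tr}(W\Xi)\le2V_p/(1-q_p)$.*

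*Proof.* If $\Sigma=0$ then $\Xi=0$, so assume $\Sigma\neq0$. First let $0<p<1$ and set $Y=\Gamma^{1/(1-p)}$. Multiply (9) by $Y^p$ and take the trace:

$$2\operatorname{tr}(SY)=\alpha\operatorname{tr}(\Sigma Y^p)+\alpha\,\mathbf E\operatorname{tr}(Y^pA_1Y^{1-p}A_1^\top).$$

The last term is at most $2q_p\operatorname{tr}(SY)$ by (3), which extends to singular $Y$ by continuity. Hölder's inequality in an eigenbasis of $Y$ gives

$$\operatorname{tr}(\Sigma Y^p)\le(\operatorname{tr}\Sigma Y)^p(\operatorname{tr}\Sigma)^{1-p}\le(\sigma^2\operatorname{tr}SY)^p(\operatorname{tr}\Sigma)^{1-p}.$$

Therefore

$$(\operatorname{tr}SY)^{1-p}\le\frac{\alpha\sigma^{2p}(\operatorname{tr}\Sigma)^{1-p}}{2(1-q_p)}.$$

Now take $X=W^{1/p}$, for which $(\operatorname{tr}SX)^p\le d_n^p(\mu+\lambda)^{p-1}$. By (6),

$$\mathbf E\operatorname{tr}(WA_1\Gamma A_1^\top)\le\frac{2q_p}{1-q_p}V_p .$$

In addition, $\operatorname{tr}(W\Sigma)\le\min\{V_0,V_1\}\le V_p$. The sum of these two bounds is $\frac{1+q_p}{1-q_p}V_p$, which proves the claim for $0<p<1$.

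The cases $p\in\{0,1\}$ follow by taking limits, using $q_p\le q_0^{1-p}q_1^p$ and $q_1<\infty$. $\square$

Theorem 1 follows from $\|\hat e_t\|_S^2\le2\|\hat x_t\|_S^2+2\|\hat z_t\|_S^2$ and Lemmas 5–7.

## B Proof of Theorem 2

### B.1 Upper bounds

Let $\bar q_p=\alpha K_{\mathcal M}(p)/2$. Given $x\in(0,1]$, put $\Lambda=\log(e/x)$ and $p=\beta(1-1/\Lambda)$. Log-convexity and $\bar q_\beta\le1$ give

$$\bar q_p\le\bar q_0^{1/\Lambda}\le1-(1-\bar q_0)/\Lambda.$$

Also $x^p\le ex^\beta$. By Theorem 1 and (4), instances with $d_n=O(xn)$ have error $O(1/n+x^\beta\Lambda)$.

Taking $x=d/n$ proves (i). Under eigenvalue decay,

$$d_n\le\sum_{j\ge1}\min\{1,j^{-\kappa}/\lambda\}\le\frac{\kappa}{\kappa-1}(\alpha n)^{1/\kappa},$$

so $x=n^{1/\kappa-1}$ gives the upper bound in (iii).

### B.2 A slow instance inside the family

**Lemma 8.** *Let $p\in(\beta,1)\cup\{1\}$. There are $h\in(0,1)$ and integers $D\ge1$, $i_0\ge0$ such that, for every small enough $\epsilon>0$, the following holds with a constant $C=C(\mathcal M,\alpha,p,\epsilon)$.*

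*Take any $\ell\ge0$ and integers $D\le N_0\le\dots\le N_{\ell+i_0}$. Then $\mathcal M$ contains a law whose mean $A=S$ is diagonal, with entries $s_i=\epsilon h^i/N_i$ of multiplicity $N_i$ for $0\le i\le\ell+i_0$. Every instance with this matrix law, $\Sigma\succeq S$ and $e_0=0$ satisfies*

$$\mathbf E\|\hat e_t\|_S^2\ge\frac{N_\ell\,h^{-(1-p)\ell}}{Cn}\qquad\text{for all }n\ge C/\mu .$$

*Proof.* We first treat $p<1$.

**Step 1: A seed.** Since $\alpha K_{\mathcal M}(p)>2$, there are a random $D\times D$ matrix $B$ with law in $\mathcal M$ and a matrix $Y\succ0$ for which the ratio in (3) exceeds $2/\alpha$. After a rotation, $Y=\operatorname{diag}(y_a)$. Put

$$\bar s_a=\mathbf E B_{aa}\ge0,\qquad w_{ab}=\mathbf EB_{ab}^2,\qquad Z=\sum_a\bar s_ay_a>0.$$

Then

$$\frac\alpha{2Z}\sum_{a,b}w_{ab}\,y_a^py_b^{1-p}>1,\qquad\frac\alpha{2Z}\sum_{a,b}w_{ab}\,y_b\le\bar q_0<1. \tag{11}$$

The second inequality holds for every positive $y$. The first survives small perturbations and rescaling of $y$. We may therefore assume that $y_a=h^{-k_a}$ for some $h\in(0,1)$ and distinct integers $k_a\in\{0,\dots,L\}$.

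Define $z=h^{-(1-p)}$ and

$$g_m=\frac\alpha{2Z}\sum_{a,b:\ k_a-k_b=m}y_aw_{ab},\qquad |m|\le L .$$

In these terms (11) reads $\sum_mg_mz^{-m}>1>\sum_mg_mh^m$.

The $J$-fold convolution $g^{*J}$ has at most $2JL+1$ nonzero terms, while $\sum_mg_m^{*J}z^{-m}$ grows exponentially in $J$. So there are $J$ and $m_*$ with $g^{*J}_{m_*}>z^{m_*}$. We also have $g^{*J}_{m_*}<h^{-m_*}$. Together these give $h^{pm_*}<1$, so $m_*\ge1$.

Fix $\tau>0$ so large that $\omega=1-e^{-\tau}$ satisfies

$$\omega^Jg_{m_*}^{*J}\ge z^{m_*}. \tag{12}$$

Set $i_0=(J+1)L$ and $\bar\ell=\ell+i_0$.

**Step 2: The mixture.** Divide the coordinates into levels $0,\dots,\bar\ell$, with $N_i$ coordinates at level $i$. To *place $B$ along an injection $\iota$* means to form $UBU^\top$, where column $a$ of $U$ is the $\iota(a)$th basis vector times an independent uniform sign. Generate $A_1$ as follows.

- For each $0\le j\le\bar\ell-L$, with probability $\epsilon h^j/Z$, place $B$ with the $\iota(a)$ independent and uniform in the levels $j+k_a$.
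- These placements contribute at most $\sum_a\epsilon h^{i-k_a}\bar s_a/Z=\epsilon h^i$ to the trace of the mean on level $i$. Let $\Delta_i$ be the shortfall. For each $i$, with probability $\Delta_i/\sum_a\bar s_a$, place $B$ along a uniform injection into level $i$.
- With the remaining probability, set $A_1=0$.

For small $\epsilon$, chosen independently of $\ell$ and the $N_i$, the listed probabilities sum to at most one. We may also assume $\epsilon\le1-h$ and $2\alpha\epsilon\le1$.

The resulting law lies in $\mathcal M$. It is invariant under conjugation by diagonal sign matrices and by permutations within levels. Its mean is therefore the stated diagonal matrix, and $\operatorname{tr}S\le1$.

**Step 3: Propagation of variance.** By sign invariance, the product of two distinct entries in a row of $I-\alpha A_1$ has mean zero. Also $\mathbf Ee_{u-1}=0$. Thus for a coordinate $x$ at level $i$,

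$$\mathbf Ee_u(x)^2=(1-2\alpha s_i)\mathbf Ee_{u-1}(x)^2+\alpha^2\Sigma_{xx}+\alpha^2\sum_{x'}\mathbf E[(A_1)_{xx'}^2]\,\mathbf Ee_{u-1}(x')^2 .$$

Call level $i$ *interior* if $L\le i\le\bar\ell-L$. At an interior level, all the shifts $j=i-k_a$ occur in Step 2. Hence the sum of $\mathbf E[(A_1)^2_{xx'}]$ over $x'$ at level $i-m$ is at least $2s_ig_m/\alpha$.

Let $c_i(u)$ be the minimum of $\mathbf Ee_u(x)^2$ over level $i$, and let $\delta_i=2\alpha s_i\le1$. For interior levels,

$$c_i(u)\ge(1-\delta_i)c_i(u-1)+\delta_i\Big(\frac\alpha2+\sum_mg_mc_{i-m}(u-1)\Big). \tag{13}$$

For the other levels, (13) holds without the sum.

If $\frac\alpha2+\sum_mg_mc_{i-m}(u)\ge v$ for all $u\ge u_0$, then (13) gives $c_i(u)\ge\omega v$ for all $u\ge u_0+\lceil\tau/\delta_i\rceil$. This has two consequences.

(a) At every level, $c_i(u)\ge\omega\alpha/2$ for $u\ge\lceil\tau/\delta_i\rceil$.

(b) Let $i_0\le i\le\ell$ and suppose $c_i(u)\ge v$ for $u\ge u_0$. All levels within $JL$ of $i$ are interior, and $\delta_i$ decreases with $i$. Induction on $k\le J$ gives

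$$c_{i+m}(u)\ge\omega^kg_m^{*k}v\qquad\text{for }|m|\le kL,\quad u\ge u_0+k\lceil\tau/\delta_{i+JL}\rceil.$$

By (12), the case $k=J$ yields $c_{i+m_*}(u)\ge z^{m_*}v$.

If $\ell\ge i_0$, apply (a) at the level in $[i_0,i_0+m_*)$ congruent to $\ell$ modulo $m_*$. Then apply (b) repeatedly until level $\ell$ is reached. If $\ell<i_0$, use (a) alone. In both cases,

$$c_\ell(u)\ge c_*:=\frac{\omega\alpha}2z^{\ell-i_0-m_*}\qquad\text{for }u\ge u_*:=(J+1)\sum_{i\le\bar\ell}\lceil\tau/\delta_i\rceil .$$

Since $\delta_i\ge2\alpha\mu h^{i-\bar\ell}$ and $\delta_i\le1$, we have $u_*\le(J+1)(\tau+1)/(2\alpha\mu(1-h))$.

**Step 4: Averaging.** For $x$ at level $\ell$ and $u\le u'$,

$$\mathbf E[e_u(x)e_{u'}(x)]=(1-\alpha s_\ell)^{u'-u}\,\mathbf Ee_u(x)^2\ge0 .$$

Take $C$ so large that $n\ge C/\mu$ implies $n\ge\max\{8,4u_*,2/(\alpha\mu)\}$. Keeping only the terms with $n/4\le u\le n/2$ and $u\le u'<n$ gives

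$$n^2\,\mathbf E\hat e_t(x)^2\ge\frac n8\cdot\frac{c_*}{2\alpha s_\ell}.$$

Multiply by $s_\ell$ and sum over level $\ell$. This gives $\mathbf E\|\hat e_t\|_S^2\ge N_\ell c_*/(16\alpha n)$, which is the claim after enlarging $C$.

For $p=1$, take any nonzero seed, any $h\in(0,1)$ and distinct $k_a\in\{0,\dots,L\}$, and set $i_0=L$ and $\tau=1$. Step 2, consequence (a) and Step 4 give the claim with $c_*=\omega\alpha/2$. $\square$

### B.3 Lower bounds

In Lemma 8, take $b_t$ centered, independent of $A_t$, and with covariance $S$. Then $\theta_*=\theta_0=0$ and $\Sigma=S$.

For (ii), fix $\epsilon$. Set $N_i=D$ for $i<\ell$, and $N_i=N:=\lfloor d/(2i_0+2)\rfloor$ for $i\ge\ell$. Choose the largest $\ell$ with

$$C/\mu=CN/(\epsilon h^{\ell+i_0})\le n.$$

If $C_p$ is large enough, the conditions on $d$ ensure that $\ell\ge0$, $N\ge D$ and $D\ell\le d/2$. The dimension is then at most $d$. Moreover $N\asymp d$, $\mu\asymp1/n$ and $h^{-\ell}\asymp n/d$. Lemma 8 gives an error at least of order $d\,(n/d)^{1-p}/n=(d/n)^p$.

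For (iii), take $N_i=\lceil Dh^{-i/(\kappa-1)}\rceil$. An eigenvalue at level $i$ has rank $j\le N_0+\dots+N_i\le C'h^{-i/(\kappa-1)}$, with $C'$ independent of $\epsilon$. Its value is at most $\epsilon h^{i\kappa/(\kappa-1)}\le\epsilon (C'/j)^{\kappa}$. So the decay condition holds for a small fixed $\epsilon$.

For large $n$, choose the largest $\ell$ with $C/\mu\le n$. Then $h^{-\ell}\asymp n^{1-1/\kappa}$ and $N_\ell\asymp n^{1/\kappa}$, and the error is at least of order $n^{-p(1-1/\kappa)}$. Let $p\downarrow\beta$, or take $p=1$ if $\beta=1$. $\square$

## C Proofs for Section 5

Write $\psi=\phi-\gamma\phi'$. For $A_1=\phi\psi^\top$, the ratio in (3) equals

$$\frac{\mathbf E[ab]}{\mathbf E[\phi^\top Y\psi]},\qquad\text{where}\quad a=\phi^\top Y^p\phi,\quad b=\psi^\top Y^{1-p}\psi .$$

**Part (i), lower bound.** Let $s$ be a uniform sign, and take

$$\phi=(\sqrt x,\ s\sqrt{1-x}),\qquad\phi'=(\sqrt x,\ -s\sqrt{1-x}),\qquad Y=\operatorname{diag}(y,1).$$

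Condition (2) holds, and the ratio equals $(1+\gamma)f_p(x,y)$.

**Part (i), upper bound.** Take any $(\phi,\phi')$ satisfying (2), defined on a probability space $\Omega$, and any $Y\succ0$. We first replace the random pair by a single pair of vectors, and then reduce to the plane they span.

For $\epsilon>0$ let $\rho=(ab+\epsilon)/(\mathbf E[ab]+\epsilon)$. This random variable has mean one and is bounded away from zero. In the Hilbert space $L^2(\Omega;\mathbb R^d)\oplus\mathbb R$ define

$$\Phi=(\sqrt\rho\,\phi,\ c),\qquad\Phi'=(\sqrt\rho\,\phi',\ c'),\qquad\Psi=\Phi-\gamma\Phi',\qquad\mathcal Y=(Y/\rho)\oplus0 .$$

The scalars $c,c'$ are chosen so that $\|\Phi\|=\|\Phi'\|=1$, which is possible by (2). The operator $\mathcal Y$ is bounded and positive semidefinite. The factors of $\rho$ cancel in its quadratic form, so

$$\langle\Phi,\mathcal Y\Phi\rangle=\operatorname{tr}(HY)=\langle\Phi',\mathcal Y\Phi'\rangle,\qquad\langle\Phi,\mathcal Y\Psi\rangle=\mathbf E[\phi^\top Y\psi]. \tag{14}$$

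By Cauchy–Schwarz,

$$\langle\Phi,\mathcal Y^p\Phi\rangle\langle\Psi,\mathcal Y^{1-p}\Psi\rangle\ge\mathbf E[\rho^{1-p}a]\,\mathbf E[\rho^pb]\ge\big(\mathbf E\sqrt{\rho ab}\big)^2\ge\frac{\mathbf E[ab]^2}{\mathbf E[ab]+\epsilon}. \tag{15}$$

Put $u=(\Phi+\Phi')/2$ and $w=(\Phi-\Phi')/2$. Then $\Phi=u+w$ and $\Psi=(1-\gamma)u+(1+\gamma)w$. The equal norms and (14) give

$$\langle u,w\rangle=\langle u,\mathcal Yw\rangle=0 .$$

Let $x=\|u\|^2=1-\|w\|^2$, and let $\Pi$ project onto the span of $u$ and $w$. Each of $u,w$ is either zero or an eigenvector of $\Pi\mathcal Y\Pi$. Call the eigenvalues $y_1,y_2\ge0$. By Hansen's inequality, the left side of (15) is at most

$$\big(xy_1^p+(1-x)y_2^p\big)\big((1-\gamma)^2xy_1^{1-p}+(1+\gamma)^2(1-x)y_2^{1-p}\big).$$

By the definition of $f_p(x,y_1/y_2)$, and by continuity in the boundary cases, this is at most

$$(1+\gamma)\sup f_p\cdot\big((1-\gamma)xy_1+(1+\gamma)(1-x)y_2\big)=(1+\gamma)\sup f_p\cdot\langle\Phi,\mathcal Y\Psi\rangle .$$

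Using (14) and letting $\epsilon\to0$ proves the formula for $K_{\mathcal M_\gamma}$.

At the endpoints, $f_0\le1$, with limit $1$ as $x\to0$. Also $f_1\le1/\eta$, with limit $1/\eta$ as $y\to\infty$ and then $x\to0$. These values give $\alpha_1$ and $\alpha_0$.

**Part (ii).** We have $\zeta_t=\phi_t(r_t-\psi_t^\top\theta_*)$, and the scalar factor is at most $3$ in absolute value. Hence $\operatorname{tr}\Sigma\le9$ and $\sigma^2\le9/(1-\gamma)$. Since $(1-\gamma)H\preceq S\preceq2H$, the argument of Section B.1 gives the upper bounds.

For the lower bounds, apply Lemma 8 to $\mathcal M_\gamma$ and let the rewards be independent uniform signs. Then $\theta_*=0$ and $\Sigma=H\succeq S/2$. The iterates are linear in the rewards, so the bound of the lemma holds with an extra factor $1/2$. Passing to the $H$-norm costs another factor $1/2$. Section B.3 now applies, with $\epsilon$ reduced by a factor $1-\gamma$ so that $H$ satisfies the decay condition.

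**Part (iii).** The first claim follows from $2/K_{\mathcal M_\gamma}(1)=\alpha_0$. Log-convexity gives $\sup f_p\le\eta^{-p}$, while $f_p(1/2,1/\eta)\ge\eta^{-p}/4$. Since $\alpha_1/\alpha_0=1/\eta$, both bounds on $\beta$ follow from (i).

**Part (iv).** For $\alpha=1$, the condition in (i) is $\sup f_p\le1+\eta$. We first check that $p=\eta$ satisfies it.

If $y\le1$, the numerator of $f_p$ equals

$$(1-x)(1-x+xy^p+\eta^2xy^{1-p})+\eta^2x^2y,$$

which is at most $(1+\eta^2)(1-x)+\eta xy$. Hence $f_p\le1+\eta$.

If $y\ge1$, put $v=xy/(1-x)$. The factor $1-x+xy^p$ is at most $1+pv$ and also at most $y^p$. For $p=\eta$ this gives

$$f_p(x,y)=\frac{(1-x+xy^p)(1+\eta^2vy^{-p})}{1+\eta v}\le\frac{1+pv+\eta^2v}{1+\eta v}\le1+\eta .$$

Thus $\beta\ge\eta$.

For the upper bound we may assume $\eta<1/8$. If $p\ge8\eta$, then

$$f_p(1/3,4)\ge\frac{1+\frac p3\log4}{1+2\eta}\ge\frac{1+3.6\,\eta}{1+2\eta}>1+\eta,$$

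because $(1+\eta)(1+2\eta)\le1+3.25\,\eta$. Hence $\beta\le8\eta$. $\square$
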